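# Settling and cycling from data retention in multi-learner retraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven service usually keeps training on a customer's data after that customer has left. How long it does so is fixed by a retention policy, such as a sliding window or a discount on older records. When services use only current data, total risk is known to be a potential for all *risk-reducing* dynamics of users and services. We determine exactly which retention policies preserve the guarantee that such a market settles. For services that fully retrain, the guarantee holds if and only if the generating function of the retention weights is $1/(1-A)$, where $A$ has nonnegative, nonincreasing coefficients. Exponential and power-law discounting pass this test. Every policy that fails it admits a cycling market with two services and strongly convex risks. In particular, every policy that uses some past data and deletes it after a fixed time can cycle, even in least-squares regression. We also give exact criteria for services that merely reduce risk and for users who best respond in every round.

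## 1 Introduction

Services that learn from their users shape their own training data. A model that works well for some group attracts that group, and the next model is fitted to the new audience. Dean et al. (2024) analyzed this loop under a weak assumption: each subpopulation and each learner updates so that its own risk does not increase. They showed that total risk is then nonincreasing, whatever the update rules and the order of moves. A market therefore cannot repeat a cycle of strictly improving moves.

Their argument requires each learner to train on the users it has now. In practice a training set also contains former users, with weights determined by storage costs, privacy commitments and concern about drift. We ask which ways of weighting the past preserve the guarantee.

As an example, consider two music services. One design trains on the last twelve months of listening data. Another keeps all data and reduces its weight by a fixed percentage each month. The two designs look like interchangeable ways of smoothing the training set. We show that if both services discount, the market settles for every population and all risk-reducing user behavior. If both use the window, there are populations in which listeners switch forever, each time to the strictly better service.

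We formalize retention in Section 3. Our first contribution, in Section 4.1, is a potential function for a family of policies defined by a monotone recursion on training sets. Our second, in Section 4.2, is a matching converse: every other policy admits a cycle. Together they classify retention policies for four classes of behavior. Our third, in Section 4.3, separates discounting from deletion and quantifies the churn that deletion causes. Section 5 works through a small example, and Section 6 discusses limitations.

## 2 Related Work

**Participation Dynamics.** Hashimoto et al. (2018) study attrition from a single learner, and Ginart et al. (2021) study competition for users. We use the framework of Dean et al. (2024), whose total risk argument is the memoryless case of Proposition 4.3. Su and Dean (2024) and Narang et al. (2026) prove convergence of streaming gradient updates under user choice. These works do not classify retention policies.

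**Retraining with Memory.** The closest results show that particular forms of memory help. Shekhtman and Dean (2024) prove that exponential discounting removes oscillations in realizable classification with users who seek positive labels. Khorsandi et al. (2025) show that averaging recent datasets widens the range of sensitivities for which a single learner's retraining converges. In games, convergence is known for fictitious play with identical interests (Monderer and Shapley, 1996) and for a variant with fading memory and inertia (Marden et al., 2009). Our treatment of best-responding users in the potential follows the fictitious play argument. To our knowledge, no necessary and sufficient condition on the weights was known for participation dynamics.

**Multipliers and Kernels.** The dual sequences in Lemma A.1 are stability multipliers in the sense of O'Shea and Younis (1967) and Zames and Falb (1968). The idea of turning the absence of a multiplier into a counterexample appears in Seiler and Carrasco (2020) and Kharitenko and Scherer (2022). Goujaud et al. (2023) use symmetric cycles to analyze the heavy-ball method. Here we solve the multiplier problem in closed form and realize the cycles in markets where every individual move is an improvement. Sign conditions on reciprocal kernels are classical for Volterra equations (Clément and Nohel, 1981), and the power series fact behind Corollary 4.6(a) goes back to Kaluza (1928).

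## 3 Framework and Setting

A *market* has $m$ learners and $n$ subpopulations with sizes $\beta_i>0$ summing to one. Subpopulation $i$ has a convex, differentiable risk $\mathcal R_i:\mathbb R^d\to[0,\infty)$. An *allocation* $\alpha$ is a nonnegative $n\times m$ matrix whose rows sum to one, and $\Theta=(\theta_1,\dots,\theta_m)$ lists the learners' parameters. For any nonnegative matrix $\alpha$, write

$$\mathcal R(\alpha,\Theta)=\sum_{i,j}\beta_i\alpha_{ij}\mathcal R_i(\theta_j),\qquad F(\alpha)=\inf_\Theta\mathcal R(\alpha,\Theta).$$

When $\alpha$ is an allocation, $\mathcal R(\alpha,\Theta)$ is the *total risk*. Adding a constant to $\mathcal R_i$ does not affect the dynamics, so in examples we omit the constants that make risks nonnegative.

### 3.1 Dynamics with retained data

**Definition 3.1 (Retention policy).** A *retention policy* is a sequence $k_0=1,k_1,k_2,\ldots\ge0$ with $\kappa=\sum_sk_s<\infty$. Its generating function is $K(z)=\sum_sk_sz^s$. The *retained allocation* at time $t$ is

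$$\bar\alpha^t=\sum_{s\ge0}k_s\alpha^{t-s},$$

and the *training objective* of learner $j$ is $\sum_i\beta_i\bar\alpha^t_{ij}\mathcal R_i(\theta)$.

The memoryless policy is $K=1$. A trajectory starts from an arbitrary history of allocations $(\alpha^t)_{t\le0}$ and parameters $\Theta^0$. In round $t\ge0$, the subpopulations see $\Theta^t$ and choose $\alpha^{t+1}$. The learners then see $\bar\alpha^{t+1}$ and choose $\Theta^{t+1}$.

**Definition 3.2 (Behavior classes).** Subpopulations are *risk reducing* if

$$\sum_j\alpha^{t+1}_{ij}\mathcal R_i(\theta^t_j)\le\sum_j\alpha^t_{ij}\mathcal R_i(\theta_j^t)\quad\text{for all } i \text{ and } t\ge0.$$

They are *best responding* if the left side is always as small as possible. Learners are *risk reducing* if $\theta_j^{t+1}$ is no worse than $\theta^t_j$ for the training objective at time $t+1$. They *fully retrain* if $\theta_j^t$ minimizes the training objective at every time $t\ge0$. One choice for the subpopulations and one for the learners defines a *behavior class*.

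**Example 3.3 (Round-robin updates).** Suppose each subpopulation reconsiders its allocation once every $q$ rounds, as with a subscription. It then either best responds or takes a multiplicative weights step $\alpha_{ij}^{t+1}\propto\alpha^t_{ij}\exp(-\gamma\mathcal R_i(\theta^t_j))$. Both schemes are risk reducing.

### 3.2 Settling and cycling

At rest $\bar\alpha=\kappa\alpha$, so retention does not change which states are mutual best responses. To describe a market in motion, define the *switching gain* and the *retraining gain*:

$$\delta_t=\mathcal R(\alpha^t,\Theta^t)-\mathcal R(\alpha^{t+1},\Theta^t),\qquad \varepsilon_t=\mathcal R(\bar\alpha^{t+1},\Theta^t)-\mathcal R(\bar\alpha^{t+1},\Theta^{t+1}).$$

Both are nonnegative in every behavior class.

**Definition 3.4 (Safe policy).** A trajectory *settles* if $\sum_t\varepsilon_t<\infty$. A policy is *safe* for a behavior class if every trajectory of that class settles in every market. A *strict cycle* is a periodic trajectory, history included, with $\delta_t>0$ and $\varepsilon_t>0$ in every round.

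A strict cycle does not settle. Corollary 4.4 relates safety to convergence toward equilibria.

## 4 Main Results

**Definition 4.1 (Admissible policy).** A *monotone representation* of $k$ is an identity of formal power series

$$K=\frac{B}{1-A},\qquad A(z)=\sum_{s\ge1}a_sz^s,\qquad B(z)=\sum_{s\ge0}b_sz^s,$$

with $a_1\ge a_2\ge\dots\ge0$ and $1=b_0\ge b_1\ge\dots\ge0$. The policy is *admissible* for a behavior class if it has such a representation in which $B=1$ unless subpopulations best respond, and $A=0$ unless learners fully retrain.

The identity says that $k_s=b_s+\sum_{r=1}^sa_rk_{s-r}$. Summing over $s$ gives $\sum b_s<\infty$ and $\sum a_s<1$. In terms of data,

$$\bar\alpha^t=\hat\alpha^t+\sum_{s\ge1}a_s\bar\alpha^{t-s},\qquad \hat\alpha^t:=\sum_{s\ge0}b_s\alpha^{t-s}.\tag{1}$$

Each training set thus combines raw data with copies of earlier training sets, and neither part weights older material more heavily.

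**Theorem 4.2.** *For each of the four behavior classes, a retention policy is safe if and only if it is admissible, and if and only if no market has a strict cycle of that class.*

The theorem follows from Proposition 4.3 and Theorem 4.5, and Table 1 summarizes it. Full proofs are in Appendix B.

| | Learners reduce risk | Learners fully retrain |
|---|---|---|
| **Subpopulations reduce risk** | $K=1$ | $K=1/(1-A)$ |
| **Subpopulations best respond** | $k$ nonincreasing | $K=B/(1-A)$ |

*Table 1: The safe policies. The series $A$ and $B$ are as in Definition 4.1.*

The four sets are distinct. The window $K=1+z$ is safe only in the bottom row. The policy $K=(1-z/3-z^2/3)^{-1}$, with weights $1,\frac13,\frac49,\dots$, is safe only in the right column.

### 4.1 A Potential with Memory

Let $D^t_u=\mathcal R(\bar\alpha^u,\Theta^t)-F(\bar\alpha^u)\ge0$ be the excess risk of the models at time $t$ on the training sets of time $u$. Given a monotone representation, define

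$$V_t=\mathcal R(\hat\alpha^t,\Theta^t)+\sum_{s\ge1}a_sD^t_{t-s}\ \ge0.$$

When $B=1$, this is the total risk plus a charge for fitting earlier training sets badly.

**Proposition 4.3.** *Every sequence of allocations and parameters satisfies*

$$\begin{aligned}V_t-V_{t+1}={}&\varepsilon_t+\sum_{s\ge0}(b_s-b_{s+1})\big[\mathcal R(\alpha^{t-s},\Theta^t)-\mathcal R(\alpha^{t+1},\Theta^t)\big]\\&+\sum_{s\ge1}(a_s-a_{s+1})D^t_{t-s}-a_1D^t_t.\end{aligned}\tag{2}$$

*Hence admissible policies are safe, with $\sum_t\varepsilon_t\le V_0$. If the admissible representation has $B=1$, then for every $T$,*

$$\mathcal R(\alpha^T,\Theta^T)+\sum_{t<T}(\delta_t+\varepsilon_t)\le V_0.\tag{3}$$

*Proof Sketch.* Expand $V_{t+1}+\varepsilon_t$ using (1). Best response makes every bracket in (2) nonnegative, while risk reduction controls only the first. Full retraining makes the last term vanish. ∎

In the setting of (3), a constant history gives $V_0=\mathcal R(\alpha^0,\Theta^0)$. The total risk then never exceeds its initial value.

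**Corollary 4.4.** *Let $K=1/(1-A)$ be a monotone representation. Suppose that risks are strongly convex, learners fully retrain, and all shares $\sum_i\beta_i\alpha_{ij}^t$ stay above a positive constant. Suppose also that subpopulations reduce risk and that, for some $q$, each best responds at least once in any $q$ consecutive rounds. Then the total risk converges. At every limit point $(\alpha,\Theta)$ of the trajectory, $\alpha$ minimizes $\mathcal R(\cdot,\Theta)$ over allocations and $\Theta$ minimizes $\mathcal R(\alpha,\cdot)$.*

### 4.2 Cycles for All Other Policies

The converse holds with only two learners, and with the ordinary user rules of Example 3.3.

**Theorem 4.5.** *Suppose $k$ is not admissible for a behavior class. Then a strict cycle of that class exists in a market with two learners, equal-sized subpopulations, and strongly convex risks with Lipschitz gradients.*

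*For the classes with risk-reducing subpopulations, these can be taken to follow round-robin best response, or round-robin multiplicative weights with any prescribed $\gamma>0$. With full retraining and round-robin best response, the cycle attracts every history that is uniformly close enough to it.*

*Proof Sketch.* In a symmetric cycle, the risk of the allocation from $r$ rounds ago under the current models depends only on $r$. The behavior class imposes linear inequalities on this sequence. If they have no solution, a separating functional exists, and its tail sums form an admissible representation. Otherwise we build a market around a solution, with one subpopulation for each switching schedule. ∎

### 4.3 Discounting and Deletion

We now focus on risk-reducing subpopulations and fully retraining learners. To test a policy, it suffices to inspect the coefficients of $A=1-1/K$.

**Corollary 4.6.** *For this behavior class:*

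*(a) Every policy $k_s=\int\lambda^s\,d\pi(\lambda)$, with $\pi$ a probability measure on $[0,1)$, is safe. This includes $k_s=\lambda^s$ and $k_s=(1+s)^{-c}$ for $c>1$.*

*(b) Every safe policy other than the memoryless one has $k_s\ge k_1^s>0$ for all $s$.*

A safe policy therefore either uses no old data or never fully discards any. This failure of deletion already occurs for the squared loss.

**Theorem 4.7.** *Let the last nonzero weight of $k$ be $k_L$, with $L\ge1$. There is a least-squares regression market with $m=2$ and $n=d=2L+4$ in which full retraining and round-robin best response produce a strict cycle of period $2L+4$.*

*Proof Sketch.* Each subpopulation strongly penalizes one coordinate of $\theta$. When its data expires, the learner moves to that coordinate, which prompts the next subpopulation to switch. ∎

The amount of churn depends on the weight that data carries when it is deleted. Say a trajectory has *unit range* if every $\mathcal R_i$ varies by at most one on some set that contains all the $\theta^t_j$ and a minimizer of each mixture of the risks. In that case $\delta_t\le1$.

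**Proposition 4.8.** *Let subpopulations reduce risk and learners fully retrain.*

*(a) If $\sum_s|k_s-k_s'|\le\xi$ for a safe policy $k'$, then every unit-range trajectory under $k$ satisfies $\limsup_T\frac1T\sum_{t<T}\delta_t\le2\xi$.*

*(b) For the flat window $K=1+z+\dots+z^{N-1}$ of any even length $N$ and any $\zeta>0$, there is a unit-range strict cycle with $\delta_t\ge1-\zeta$ in every round.*

Discounting by $\lambda$ and deleting after $N$ rounds thus limits the average switching gain to $2\lambda^N/(1-\lambda)$. Arbitrarily long flat windows allow nearly the largest possible gain.

## 5 A Worked Example

We illustrate Theorem 4.7 for the window $k=(1,1)$. Index six equal subpopulations and six coordinates modulo 6, and let

$$\mathcal R_i(\theta)=\sum_lg_{l-i}\theta_l+\tfrac16\|\theta\|^2+\tfrac1\eta\Big[\big(\textstyle\sum_l\theta_l-1\big)^2+\theta_{i-2}^2\Big],$$

where $(g_0,\dots,g_5)=(2,0,1,-2,0,-1)$ and $\eta$ is small. Call the learners $+$ and $-$. Subpopulation $i$ uses learner $+$ at times $i,i+1,i+2$ modulo 6 and learner $-$ otherwise. Full retraining gives $\theta^t_+=e_t+O(\eta)$ and $\theta_-^t=e_{t+3}+O(\eta)$, where $e_l$ is a coordinate vector.

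| Time $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Learner in use | $+$ | $+$ | $+$ | $-$ | $-$ | $-$ |
| Risk at $+$ | 2 | 0 | **1** | −2 | large | **−1** |
| Risk at $-$ | −2 | large | **−1** | 2 | 0 | **1** |

*Table 2: The values of $\mathcal R_0-1/6$ as $\eta\to0$. Subpopulation 0 reconsiders at the times shown in bold.*

At time 5, subpopulation 0 finds learner $+$ strictly better and joins it. In the next round that learner's data from subpopulation 2 expires, which frees coordinate 0, and the retrained model serves the newcomer badly. In the limit, the switching gain is $2/3$ in every round while the total risk stays constant. Under any policy in Corollary 4.6(a), the same market settles.

## 6 Discussion

We have characterized the retention policies under which risk-reducing markets must settle. The criterion concerns the shape of the weights and is not determined by the length of memory. When deletion is required, Proposition 4.8 suggests reducing the weight of data gradually before removing it.

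These are worst-case statements about population risks. The cycling markets may have large dimension and condition number, and we do not know the safe policies when either is bounded. Nor do we classify policies for narrower user rules, such as multiplicative weights applied by everyone in every round. In the bottom row of Table 1 we prove summability of the retraining gains only, whereas in the top row the switching gains are summable too.

We have also assumed one summable policy, shared by all learners, that gives positive weight to current data. It would be interesting to learn whether two learners with different safe policies can cycle together, and how finite samples affect the cycles found here.

## A Preliminaries

### A.1 Risk profiles

For a bounded sequence $u=(u_r)_{r\in\mathbb Z}$, put $\bar u_r=\sum_{s\ge0}k_su_{r+s}$. Call $u$ *$q$-antiperiodic* if $u_{r+q}=-u_r$ for all $r$. Each behavior class selects one condition on $u$ and one on $v=\bar u$:

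$$\begin{array}{ll}\text{subpopulations reduce risk:}&u_{-1}<u_0,\\ \text{subpopulations best respond:}&-u_{-1}>\sup_{r\ne-1}|u_r|,\\ \text{learners reduce risk:}&v_0<v_{-1},\\ \text{learners fully retrain:}&-v_0>\sup_{r\ne0}|v_r|.\end{array}\tag{4}$$

For $q$-antiperiodic sequences, the exclusions $r\neq-1$ and $r\neq0$ are read modulo $q$.

**Lemma A.1.** *If $k$ is not admissible for a class, then for every sufficiently large $q$ some $q$-antiperiodic $u$ satisfies the two conditions of that class.*

*Proof.* We first work in $c_0$, the space of sequences vanishing at $\pm\infty$, whose dual is $\ell^1$. The two conditions define nonempty open convex cones $\mathcal U,\mathcal V\subset c_0$. Suppose no $u\in\mathcal U$ has $\bar u\in\mathcal V$. By the Hahn–Banach theorem, some nonzero $(\phi,\psi)\in\ell^1\times\ell^1$ vanishes on the subspace $\{(u,\bar u)\}$ and is negative on $\mathcal U\times\mathcal V$. Vanishing on the subspace means

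$$\phi_r+\sum_{s\ge0}k_s\psi_{r-s}=0\quad\text{for all }r.\tag{5}$$

Scaling the two factors separately shows that $\phi$ is nonpositive on $\mathcal U$ and $\psi$ is nonpositive on $\mathcal V$.

In (4), the second condition implies the first and the fourth implies the third. In every class we may therefore test $\phi$ on finitely supported sequences with $u_{-1}=-1$ and all other entries in $(-1,1)$, and test $\psi$ similarly. This gives

$$\phi_{-1}\ge\sum_{r\ne-1}|\phi_r|,\qquad\psi_0\ge\sum_{r\ne0}|\psi_r|.\tag{6}$$

If $\mathcal U$ is the risk-reducing cone, the coordinates outside $\{-1,0\}$ are unconstrained, so $\phi$ is supported on $\{-1,0\}$. The same holds for $\mathcal V$ and $\psi$.

Summing (5) gives $\sum\phi_r+\kappa\sum\psi_r=0$. Both sums are nonnegative by (6), so both vanish. Then (6) forces $\phi_r\le0$ for $r\ne-1$ and $\psi_r\le0$ for $r\ne0$.

For $r\le-2$, every term in (5) is nonpositive, so $\phi_r=\psi_r=0$. For $r=-1$, we get $\psi_{-1}=-\phi_{-1}$. If $\phi_{-1}=0$, then $\phi=0$ by (6) and $\psi=0$ by induction in (5), which is excluded. We may thus normalize $\phi_{-1}=1$. Define

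$$b_s=-\sum_{r\ge s}\phi_r\quad(s\ge0),\qquad a_s=-\sum_{r\ge s}\psi_r\quad(s\ge1).$$

These sequences are nonnegative and nonincreasing, and $b_0=1$. Since $\phi$ and $\psi$ sum to zero, $\sum_{r<s}\phi_r=b_s$ and $\sum_{r<s}\psi_r=a_s$ for $s\ge1$. Also $\sum_{r<0}\psi_r=-1$. Summing (5) over $r<s$ therefore yields

$$b_s+\sum_{r=1}^sa_rk_{s-r}-k_s=0.$$

The support restrictions give $B=1$ or $A=0$ whenever the class requires it. So $k$ is admissible, a contradiction.

Hence some $u\in\mathcal U$ has $\bar u\in\mathcal V$. The cones are open and $u\mapsto\bar u$ is continuous, so we may take $u$ finitely supported. Then $\bar u\in\ell^1$. The sequence $u^{(q)}_r=\sum_{l\in\mathbb Z}(-1)^lu_{r+lq}$ is $q$-antiperiodic, and this operation commutes with $u\mapsto\bar u$. For $|r|\le q/2$,

$$|u_r^{(q)}-u_r|\le\sum_{|s|\ge q/2}|u_s|,$$

and likewise for $\bar u$. These errors tend to zero uniformly, and the range $|r|\le q/2$ covers all residues modulo $q$. The strict inequalities (4) therefore persist for large $q$. ∎

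### A.2 Symmetric markets

Let $X$ be a nonempty set of $q$-antiperiodic $\pm1$ sequences that is closed under the shift $(\sigma x)_r=x_{r+1}$. Note that $\sigma^qx=-x$. Let $g:X\to\mathbb R$ be odd. We say that $(X,g)$ *realizes* $u$ if

$$\mathbb E[x_{-r}\,g(x)]=u_r\quad\text{for all }r,\tag{7}$$

where $x$ is uniform on $X$.

The associated market has learners $+$ and $-$, and one subpopulation of size $1/|X|$ for each $x\in X$. Parameters lie in $\mathbb R^{2q}$, with coordinates indexed modulo $2q$. With $\Delta$ the probability simplex and $\eta>0$, the risks are

$$\mathcal R_x(\theta)=\sum_l\theta_l\,g(\sigma^lx)+h(\theta),\qquad h(\theta)=\eta\|\theta\|^2+\eta^{-1}\operatorname{dist}(\theta,\Delta)^2.$$

They are strongly convex with Lipschitz gradients. Let $S$ be the coordinate shift $Se_l=e_{l+1}$, which preserves $h$. For $\rho\in(0,1]$ and $p\in\mathbb R^{2q}$, consider the periodic sequence

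$$\alpha^t_{x,\pm}=\tfrac12(1\pm\rho x_t),\qquad\theta_+^t=S^tp,\qquad\theta_-^t=S^{t+q}p.\tag{8}$$

**Lemma A.2.** *Suppose $(X,g)$ realizes $u$. Along (8), the training objective of learner $\pm$ at time $t$ is*

$$\tfrac12\Big[\pm\rho\sum_l\theta_l\bar u_{l-t}+\kappa h(\theta)\Big].\tag{9}$$

*With $g_p(y)=\sum_lp_l\,g(\sigma^ly)$, we also have*

$$\mathcal R_x(\theta^t_+)-\mathcal R_x(\theta_-^t)=2g_p(\sigma^tx).\tag{10}$$

*If $\bar u$ satisfies the last condition in (4), full retraining produces the parameters in (8) for a vector $p=p(\rho,\eta)$. This vector is continuous in $\rho$, and $\|p-e_0\|=O(\eta/\rho)$.*

*Proof.* Oddness gives $\mathbb E\,g(\sigma^lx)=0$. Shift invariance and (7) give $\mathbb E[x_{t-s}g(\sigma^lx)]=u_{l-t+s}$. Summing with weights $k_s$ proves (9). Equation (10) follows from $\sigma^qx=-x$ and the invariance of $h$.

Let $p$ be the unique minimizer of $\rho\langle p,\bar u\rangle+\kappa h(p)$, where $\bar u$ is viewed as a vector in $\mathbb R^{2q}$. It is continuous in $\rho$ by strong convexity. By antiperiodicity, the minimizers of (9) are $S^tp$ and $S^{t+q}p$. Let $p'$ be the projection of $p$ onto $\Delta$, and put $\nu=\|p-p'\|$. Comparing $p$ with $e_0$ gives

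$$\rho\big(\langle p',\bar u\rangle-\bar u_0\big)+\kappa\nu^2/\eta\le\kappa\eta+\|\bar u\|\nu.$$

By (4), $\bar u_0$ is the unique smallest coordinate of $\bar u$. The first term is therefore at least a positive constant times $\rho(1-p_0')$. It follows that $\nu=O(\eta)$, and then that $1-p'_0=O(\eta/\rho)$. ∎

## B Full Proofs of Main Results

### B.1 The potential

*Proof of Proposition 4.3.* All series below converge absolutely. By (1) and the linearity of $\mathcal R$ in its first argument,

$$V_t=\mathcal R(\bar\alpha^t,\Theta^t)-\sum_{s\ge1}a_sF(\bar\alpha^{t-s}).$$

Use this at time $t+1$ and apply (1) again:

$$\begin{aligned}V_{t+1}+\varepsilon_t&=\mathcal R(\bar\alpha^{t+1},\Theta^t)-\sum_{s\ge1}a_sF(\bar\alpha^{t+1-s})\\&=\mathcal R(\hat\alpha^{t+1},\Theta^t)+a_1D_t^t+\sum_{s\ge1}a_{s+1}D^t_{t-s}.\end{aligned}$$

Since $\sum_{s\ge0}(b_s-b_{s+1})=1$, we have

$$\hat\alpha^t-\hat\alpha^{t+1}=\sum_{s\ge0}(b_s-b_{s+1})(\alpha^{t-s}-\alpha^{t+1}).$$

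Subtracting the expression for $V_{t+1}+\varepsilon_t$ from the definition of $V_t$ now gives (2).

Take a representation that is admissible for the class. Either $a_1=0$, or learners fully retrain and $D_t^t=0$. Either $B=1$ and the first sum in (2) equals $\delta_t$, or subpopulations best respond and each of its terms is nonnegative. The second sum is always nonnegative. Hence $V_t-V_{t+1}\ge\varepsilon_t$, and $V_t\ge0$ gives safety. If $B=1$, then $V_t-V_{t+1}\ge\delta_t+\varepsilon_t$ and $V_T\ge\mathcal R(\alpha^T,\Theta^T)$, which proves (3). ∎

*Proof of Corollary 4.4.* Let the risks be $\mu$-strongly convex and the shares at least $w>0$. Every $\theta_j^t$ minimizes a mixture of risks, so it lies in the ball of radius $\max_i\|\nabla\mathcal R_i(0)\|/\mu$. The risks and their gradients are bounded and uniformly continuous on this ball.

Since $\bar\alpha^{t+1}\ge\alpha^{t+1}$ entrywise, $\varepsilon_t\ge\frac{\mu w}2\|\Theta^{t+1}-\Theta^t\|^2$. Thus $\Theta^t-\Theta^{t-s}\to0$ for each fixed $s$. Because $\Theta^{t-s}$ minimizes $\mathcal R(\bar\alpha^{t-s},\cdot)$ for $t\ge s$, both $D^t_{t-s}$ and $\nabla_\Theta\mathcal R(\bar\alpha^{t-s},\Theta^t)$ tend to zero. Dominated convergence and (1) give

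$$V_t-\mathcal R(\alpha^t,\Theta^t)\to0,\qquad\nabla_\Theta\mathcal R(\alpha^t,\Theta^t)\to0.$$

The total risk therefore converges together with the monotone sequence $V_t$. By convexity, $\Theta$ is optimal for $\alpha$ at every limit point.

Finally, let $r_i^t=\sum_j\alpha^t_{ij}\mathcal R_i(\theta^t_j)-\min_j\mathcal R_i(\theta_j^t)$. Risk reduction gives $r_i^{t+1}\le r_i^t+o(1)$, and a best response gives $r_i^{t+1}=o(1)$. Best responses occur at most $q$ rounds apart, so $r_i^t\to0$. ∎

### B.2 Cycles

*Proof of Theorem 4.5.* Take $q\ge2$ and $u$ from Lemma A.1. We realize $u$ and then check that (8) is a strict cycle. By (10), subpopulation $x$ strictly prefers learner $x_{t+1}$ under $\Theta^t$ exactly when $y=\sigma^tx$ satisfies

$$y_1\,g_p(y)<0.\tag{11}$$

*1. Best-responding subpopulations.* Let $X$ contain all $2^q$ antiperiodic sign sequences, and set

$$g(y)=u_{-1}\,y_1\prod_{j=2}^q\Big(1+\frac{u_{-j}}{u_{-1}}y_1y_j\Big).$$

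This function is odd. Independence of $y_1,\dots,y_q$ gives $\mathbb E[y_jg(y)]=u_{-j}$ for $1\le j\le q$, and antiperiodicity extends this to (7). By (4), $u_{-1}<0$ and every factor in the product is positive. Hence $y_1g(y)<0$ for all $y\in X$.

*2. Risk-reducing subpopulations.* Let $X$ consist of the $2q$ square waves $x^{(i)}$, where $x^{(i)}_t=1$ exactly when $t-i\in\{0,\dots,q-1\}$ modulo $2q$. Set

$$g(x^{(i)})=\tfrac q2(u_{-i}-u_{1-i}).$$

This function is odd, since $x^{(i+q)}=-x^{(i)}$. Only $\pm x^{(1-r)}$ change sign between times $-r$ and $1-r$, so

$$\mathbb E[(x_{-r}-x_{1-r})g(x)]=-\tfrac2q\,g(x^{(1-r)})=u_r-u_{r-1}.$$

The two sides of (7) are antiperiodic and have equal increments, so they agree. Each subpopulation changes its allocation exactly once every $q$ rounds. The change occurs when $y=\sigma^tx=\pm x^{(1)}$, and then $y_1g(y)=\frac q2(u_{-1}-u_0)<0$.

*3. Learners.* For risk-reducing learners, take $p=e_0$. By (9), each update lowers the training objective by $\frac\rho2(\bar u_{-1}-\bar u_0)>0$. For fully retraining learners, take $p=p(\rho,\eta)$ from Lemma A.2. When $\eta/\rho$ is small, $Sp\ne p$, so uniqueness of the minimizer gives $\varepsilon_t>0$.

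*4. The cycle.* Set $\rho=1$. As $\eta\to0$ we have $g_p\to g$. For small $\eta$, condition (11) therefore holds for all $y$ in case 1 and for $y=\pm x^{(1)}$ in case 2. The subpopulations thus follow best response or round-robin best response, respectively. Some subpopulation switches in every round, so $\delta_t>0$.

*5. Multiplicative weights.* In case 2, an update must move the log-odds of the incoming learner from $-2\operatorname{artanh}\rho$ to $2\operatorname{artanh}\rho$. By (10), multiplicative weights does so exactly when

$$\rho=\tanh\big(-\gamma\,g_p(x^{(1)})/2\big).$$

Put $G=-g(x^{(1)})>0$ and $\rho_0=\tanh(\gamma G/4)$. For small $\eta$, the choice of $p$ in step 3 gives $-g_p(x^{(1)})\ge G/2$ for all $\rho\in[\rho_0,1]$. The right side is then a continuous map from $[\rho_0,1]$ into $[\rho_0,1)$. Any fixed point gives a strict cycle.

*6. Attraction.* Under full retraining, $\Theta^t$ is continuous in $\bar\alpha^t$ near the cycle, and (11) consists of finitely many strict inequalities. Suppose all allocations up to time $t$ are uniformly close to those in (8). Then the scheduled best responses agree exactly with (8), and idle subpopulations keep their errors. By induction, the allocations coincide with (8) after $q$ rounds. Summability of $k$ then makes the parameters approach the cycle. ∎

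### B.3 Discounting and deletion

*Proof of Corollary 4.6.* (a) On $L^2(\pi)$, let $M$ be multiplication by $\lambda$, let $\mathbf 1$ be the constant function, and let $Q$ be the orthogonal projection onto $\mathbf 1^\perp$. Then $k_s=\langle\mathbf 1,M^s\mathbf 1\rangle$, and for $s\ge1$,

$$M^s\mathbf 1=k_{s-1}M\mathbf 1+MQM^{s-1}\mathbf 1.$$

Iterating gives $k_s=\sum_{r=1}^sa_rk_{s-r}$, where

$$a_r=\langle\mathbf 1,(MQ)^{r-1}M\mathbf 1\rangle=\big\langle M^{1/2}\mathbf 1,\,(M^{1/2}QM^{1/2})^{r-1}M^{1/2}\mathbf 1\big\rangle.$$

Since $0\preceq M^{1/2}QM^{1/2}\preceq I$, the $a_r$ are nonnegative and nonincreasing. Power laws are covered because $(1+s)^{-c}=\Gamma(c)^{-1}\int_0^\infty e^{-sy}e^{-y}y^{c-1}\,dy$.

(b) By Theorem 4.2, $K=1/(1-A)$ is a monotone representation, and $a_1=k_1$. If $a_1=0$, then $A=0$ and the policy is memoryless. Otherwise $k_s\ge a_1k_{s-1}$ gives the claim. ∎

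*Proof of Theorem 4.7.* Let $q=L+2$, and index equal-sized subpopulations and coordinates modulo $2q$. Define a $q$-antiperiodic sequence by $g_{-1}=-1$, $g_{L-1}=2/k_L$, and $g_r=0$ for the other $r\in\{-1,\dots,L\}$. Set

$$\mathcal R_i(\theta)=\sum_lg_{l-i}\theta_l+\frac{\|\theta\|^2}{\kappa q}+\frac{P_i(\theta)}\eta,\qquad P_i(\theta)=\Big(\sum_l\theta_l-1\Big)^2+\theta_{i-2}^2.$$

Up to a constant, $\mathcal R_i(\theta)=(\theta-\varphi_i)^\top\Sigma_i(\theta-\varphi_i)$ for some $\varphi_i$ and $\Sigma_i\succ0$. This is the least-squares risk for features $x\sim N(0,\Sigma_i)$ and labels $\langle\varphi_i,x\rangle$.

Let subpopulation $i$ use learner $+$ when $t-i\in\{0,\dots,q-1\}$, and learner $-$ otherwise. Fix $t$ and put $w_i=\bar\alpha^t_{i,+}$, so that $\sum_iw_i=\kappa q$. Since $k_0,k_L>0$ and $L<q$, we have $w_i>0$ exactly when $t-i\in\{0,\dots,q-1+L\}$. As $q-1+L=2q-3$, only $w_{t+1}$ and $w_{t+2}$ vanish.

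The quadratic $P=\sum_iw_iP_i$ therefore vanishes exactly on the line through $e_t$ and $e_{t-1}$. It is invariant under translation along this line and positive definite in the orthogonal directions. Up to a positive factor, the training objective of learner $+$ is

$$\langle c,\theta\rangle+\|\theta\|^2+P(\theta)/\eta,\qquad c_l=\sum_{s=0}^Lk_s\sum_{r=0}^{q-1}g_{l-t+s+r}.$$

Telescoping and antiperiodicity give $c_{t-1}-c_t=2\sum_sk_sg_{s-1}=2$.

Write $\theta=e_t+\tau(e_{t-1}-e_t)+v$, with $v$ orthogonal to the line. The objective becomes

$$\text{const}+2\tau^2+\langle c+2e_t,v\rangle+\|v\|^2+P(e_t+v)/\eta.$$

Its minimizer has $\tau=0$ and $v=O(\eta)$. Hence $\theta_+^t=e_t+O(\eta)$. Learner $-$ has at time $t$ the data that learner $+$ has at time $t+q$, so $\theta_-^t=e_{t+q}+O(\eta)$.

The subpopulations scheduled to move in round $t$ are $t+1$ and $t+1+q$. The penalty $P_{t+1}$ is a sum of squares of affine functions that vanish at both $e_t$ and $e_{t+q}$. Thus $P_{t+1}/\eta=O(\eta)$ at both deployed parameters, and

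$$\mathcal R_{t+1}(\theta_+^t)-\mathcal R_{t+1}(\theta_-^t)=g_{-1}-g_{q-1}+O(\eta)=-2+O(\eta).$$

For small $\eta$, the move to learner $+$ is a strict best response. Shifting by $q$ gives the same conclusion for the move of $t+1+q$ to learner $-$. Hence $\delta_t>0$. The unique minimizers change in every round, so $\varepsilon_t>0$. ∎

*Proof of Proposition 4.8.* (a) Use primes for quantities computed from the given trajectory with the policy $k'$. By Theorem 4.2, $k'$ has a monotone representation with $B=1$. Choose a minimizer $\Theta^*$ of $\mathcal R(\bar\alpha'^{\,t},\cdot)$ with entries in the unit-range set. Since $\Theta^t$ minimizes $\mathcal R(\bar\alpha^t,\cdot)$,

$$D'^{\,t}_t\le\sum_s(k'_s-k_s)\big[\mathcal R(\alpha^{t-s},\Theta^t)-\mathcal R(\alpha^{t-s},\Theta^*)\big]\le\xi.$$

Consequently $\varepsilon'_t=D'^{\,t}_{t+1}-D'^{\,t+1}_{t+1}\ge-\xi$. Identity (2) gives $\delta_t\le V'_t-V'_{t+1}+(1+a'_1)\xi$. Average over $t$ and use $a_1'<1$ and $V_t'\ge0$.

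(b) By Corollary 4.6(b), the window is not safe and hence not admissible. Take the square-wave market from the proof of Theorem 4.5, with $q$ odd and $\rho=1$. Scale $u$ so that $|g|\le1/2$, and shrink the total size of these subpopulations to $\omega\in(0,1)$.

Add two subpopulations of size $(1-\omega)/2$ with schedules $x_t=\pm(-1)^t$, which are $q$-antiperiodic. Give them risks of the form in Appendix A.2, with $g(x)=x_0/2$. Since $N$ is even, each has retained allocation $N/2$ at both learners, so their linear terms cancel.

The training objective is therefore (9) with $\omega$ in place of $\rho$, and full retraining gives $p=e_0+O(\eta/\omega)$. For small $\eta$, the original switches remain strict best responses. By (10), each new subpopulation gains $1-O(\eta/\omega)$ by switching in every round. Hence

$$\delta_t\ge(1-\omega)\big(1-O(\eta/\omega)\big).$$

It remains to check the range. Every mixture of risks has the form $\langle c,\theta\rangle+h(\theta)$ with $\|c\|_\infty\le1/2$. Comparison with the best vertex of $\Delta$, as in Lemma A.2, places its minimizer within $O(\eta)$ of $\Delta$. On the set of these minimizers, $h=O(\eta)$ and each risk varies by at most $1+O(\eta)$. Divide all risks by this factor, which leaves the trajectory unchanged. Choosing first $\omega$ and then $\eta$ small gives $\delta_t\ge1-\zeta$. ∎
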